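# Similarity Join Size Estimation from Bucket Counts: A Sine Law for the Number of LSH Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee, Ng and Shim add bucket counts to a locality sensitive hashing (LSH) index and use them to estimate the size of a cosine similarity join. Their count-only estimator assumes uniformly distributed similarities. We ask how many hash tables it takes when the similarities of the joining pairs are arbitrary. The estimator may request independent random-hyperplane tables with adaptively chosen key lengths. It sees every bucket count, but neither keys nor vectors.

For collections of $n$ vectors in which every pair is orthogonal or has cosine at least a fixed $\tau$, we prove that $n^{2\Theta\pm o(1)}$ tables are necessary and sufficient for a worst-case relative error guarantee. The exponent is an explicit function of the LSH exponent $\rho$. If $\rho<1/2$, then $\Theta$ is within $10^{-11}$ of $\sin(\pi\rho)$, and otherwise $\Theta=1$. With polynomially fewer tables the estimate can be off by a polynomial factor, even given a nearly quadratic uniform sample of pairs. At $\tau=0.9$, bucket counts require about $n^{1.29}$ tables, although about $n^{0.45}$ suffice to list the join by opening the buckets.

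## 1. INTRODUCTION

The similarity self-join of a collection $V$ of $n$ unit vectors consists of the unordered pairs with cosine at least $\tau$. We call these pairs *true* and the others *false*. The vector similarity join size (VSJ) problem is to estimate the number $J$ of true pairs.

Lee, Ng and Shim [10] approach the problem by storing a count with each bucket of an LSH table. The counts determine $N_H$, the number of pairs that share a bucket. Their first estimator, $\hat J_U$, is an affine function of $N_H$, derived for uniformly distributed similarities. The second, *LSH-S*, replaces that assumption by a uniform sample of pairs. The third, *LSH-SS*, opens the buckets and compares vectors inside them. In their experiments *LSH-S* has large errors at high thresholds, while *LSH-SS* does well.

An estimator that uses only counts is attractive because it never touches the data. One might hope to repair the first two estimators with more tables, several key lengths, or statistics finer than $N_H$. We determine how far such repairs can go.

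DEFINITION 1 (THE COUNT-ONLY VSJ PROBLEM). *The estimator knows $n$ and $\tau$ and requests $\ell$ tables, one at a time. For each it chooses a key length $k\ge1$, possibly depending on earlier answers. The table is built with $k$ fresh random hyperplanes, and the estimator receives the multiset of its bucket counts. Finally it outputs an estimate of $J$.*

A random hyperplane keeps $u$ and $v$ together with probability $s(u,v)=1-\arccos(u\cdot v)/\pi$ [2]. We fix $0<\tau<1$ and write

$$p=1-\frac{\arccos\tau}{\pi},\qquad \rho=\log_2\frac1p .$$

Thus $\rho$ is the usual LSH exponent for separating true pairs from orthogonal ones.

DEFINITION 2 (CLEAN COLLECTIONS). *A collection is clean if every false pair is orthogonal. The dimension is unrestricted.*

A clean collection has no borderline false pairs, and the collision probability of each false pair is known exactly. A lower bound for clean collections therefore holds under every weaker promise. We make the following contributions:

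- In Section 4 we define an exponent $\Theta_\tau$, which for $\rho<1/2$ is within $10^{-11}$ of $\sin(\pi\rho)$. We give an estimator *LSH-C* that has relative error $o(1)$ on clean collections and uses $n^{2\Theta_\tau+\eta}$ tables, for any fixed $\eta>0$.
- In the same section we show that polynomially many tables suffice for any LSH family, given any fixed gap between the collision probabilities of true and false pairs.
- In Section 5 we prove that $n^{2\Theta_\tau-\eta}$ tables cannot distinguish a polylogarithmic join from a polynomial one. The bound holds for every estimator of Definition 1, even one that also receives $n^{2-\eta}$ uniformly sampled similarities. It thus covers both $\hat J_U$ and *LSH-S*.
- In Section 6 we tabulate the exponent. It exceeds 1 for all $\tau\le0.94$.

## 2. RELATED WORK

For equi-joins, the self-join size is a sum of squared frequencies and has small sketches [1]. Lattice Counting [9] and the method of Rafiei and Deng [14] estimate similarity join sizes from collision counts over many subsets of one fixed set of coordinates. Those subsets overlap, so these methods are outside Definition 1. Liu and Zhang [11] prove streaming space bounds for degree moments of general similarity graphs. We know of no earlier lower bound on the number of tables needed to estimate $J$ from their bucket counts.

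Hashing-based density estimators [3, 18] sample vectors from buckets and reweight them, so they must read the vectors. RACE [4] stores only counts. It estimates sums of powers of the collision probability, whereas the VSJ problem asks for a sum of a step function.

Several of our tools come from elsewhere. The duality between polynomial approximation and moment matching is standard in property estimation [19]. Complex analysis was used to solve such extremal problems for population recovery [6, 13], and our extremal function is of the kind studied in weighted potential theory [16]. Comparing sums of Bernoulli variables through power sums goes back at least to Roos [15]. Fotakis et al. [7] study learning from such sums when the success probabilities can be raised to chosen powers, as they are here by the key length. What is new here is the reduction of bucket counts to one extremal problem in a slit annulus, with no loss in the exponent, and the resulting tight bound.

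## 3. BASELINE METHODS

### 3.1 Opening the Buckets

Take $k=\lceil2\log_2n\rceil$. On a clean collection, a table has fewer than one false collision in expectation. Each true pair collides with probability $\Omega(n^{-2\rho})$. Hence $O(n^{2\rho}\log n)$ tables reveal the whole join with high probability, provided the colliding vectors can be compared.

### 3.2 Counting with One Key Length

Let $M=\binom n2$, and let $N_k$ be the value of $N_H$ in a table with key length $k$. On a clean collection,

$$E[N_k-M2^{-k}]=\sum_{\{u,v\}\text{ true}}\bigl(s(u,v)^k-2^{-k}\bigr).\tag{1}$$

Short keys give the true pairs comparable weights, but false collisions add noise of order $n2^{-k/2}$. Long keys remove this noise, but the weights then vary by a factor of about $p^{-k}$. We resolve the conflict by combining many key lengths.

## 4. ESTIMATION FROM BUCKET COUNTS

### 4.1 Preliminary: The Exponent

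DEFINITION 3. *For $0<r<p<1$, let $\alpha=\ln(1/p)$ and $\beta=\ln(1/r)$. Let $\wp$ be the Weierstrass function with periods $2\beta$ and $2\pi i$. Put*

$$\Lambda=\int_\alpha^\beta\sqrt{\wp(\alpha)-\wp(y)}\,dy,\qquad \Theta(p,r)=\frac{\pi}{\pi+2\Lambda}.$$

*Let $\Theta_\tau=\Theta(p,2^{-1/2})$ if $\rho<1/2$, and $\Theta_\tau=1$ otherwise.*

The function $\Theta(p,r)$ is continuous in $p$ and tends to 1 as $p\downarrow r$. Both of our bounds come from the following potential. See Appendix A.1 for a proof.

LEMMA 1. *Let $\Theta=\Theta(p,r)$. There is a function $\varphi$ with values in $[\Theta-1,\Theta]$ that is continuous on the closed unit disc except at 1, subharmonic in the open disc, and harmonic in $\{r<|z|<1\}\setminus[p,1)$. It satisfies:*

1. *$\varphi=\Theta$ on $|z|=1$, $z\ne1$;*
2. *$\varphi=\Theta-1$ on $|z|\le r$;*
3. *$\varphi=0$ on $[p,1)$, $\varphi<0$ on $(r,p)$, and $\varphi\ge0$ wherever $|z|\ge p$.*

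*Moreover, $|\Theta_\tau-\sin(\pi\rho)|<10^{-11}$ when $\rho<1/2$.*

### 4.2 LSH-C: Combining Key Lengths

We want a polynomial $f(z)=\sum_ka_kz^k$ that is close to 1 on $[p,1]$. The size of $a_k$ controls the noise from true pairs, and the size of $a_k2^{-k/2}$ controls the noise from false pairs. The next lemma bounds both. See Appendix A.2 for a proof.

LEMMA 2. *Fix $0<r<p<1$ and $\eta>0$, and let $\Theta=\Theta(p,r)$. For large $X$ there is a real polynomial $f(z)=\sum_{k=1}^Ka_kz^k$ with $K=O(\log X)$ such that*

$$\max_{[p,1]}|f-1|\le X^{-\Omega(1)},\qquad |a_k|\le X^{\Theta+\eta},\qquad |a_k|r^k\le X^{\Theta-1+\eta}.$$

**Algorithm 1** LSH-C

**Input:** coefficients $a_1,\dots,a_K$, number of repetitions $L$

1. For each $k=1,\dots,K$, request $L$ tables with key length $k$.
2. Let $\bar N_k$ be the average of $N_H$ over these $L$ tables.
3. Return the integer nearest to $\sum_ka_k(\bar N_k-M2^{-k})$.

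### 4.3 Analysis

#### 4.3.1 *Guarantees on clean collections*

THEOREM 1. *Fix $0<\tau<1$ and $\eta>0$. With suitable parameters, LSH-C uses at most $n^{2\Theta_\tau+\eta}$ tables and, on every clean collection of $n$ vectors, returns $(1\pm o(1))J$ with probability $1-o(1)$.*

#### 4.3.2 *Guarantees under an arbitrary gap*

When the similarities of false pairs are unknown, their contribution cannot be subtracted. It can still be suppressed, at the price of a larger exponent.

THEOREM 2. *Fix $0<p_0<p<1$ and $\eta>0$, and let $\Theta=\Theta(p,p_0)$. Consider any LSH family and any $n$ objects whose true pairs collide with probability at least $p$ and whose false pairs collide with probability at most $p_0$. Then the values of $N_H$ in $n^{4\Theta/(1-\Theta)+\eta}$ independent tables of suitable key lengths give $(1\pm o(1))J$ with probability $1-o(1)$.*

See Appendix A.3 for both proofs.

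## 5. A MATCHING LOWER BOUND

*LSH-C* is linear and nonadaptive, and it keeps one number per table. Our main theorem shows that no other use of the counts has a smaller exponent.

THEOREM 3. *Fix $0<\tau<1$ and $\eta>0$. There is $c>0$ such that, for large $n$, there are clean collections $V_0,V_1$ of $n$ vectors with join sizes*

$$0<J_0=O(\log^4n),\qquad J_1\ge n^c,$$

*and the following property. Every estimator of Definition 1 that uses at most $n^{2\Theta_\tau-\eta}$ tables has output distributions on $V_0$ and $V_1$ at total variation distance $o(1)$. This remains true if it also receives the similarities of $n^{2-\eta}$ uniformly random pairs.*

### 5.1 The Hard Collections

Each true pair will lie in a plane of its own. We choose the collision probabilities so that small changes to a few pairs imitate the presence of many others. See Appendix A.4 for a proof of the next lemma.

LEMMA 3. *Fix $0<\theta<\Theta_\tau$, and let $D=\lceil\ln^2n\rceil$. There is $\lambda<1$ such that, for every small enough $c>0$ and all large $n$, there are lists $S_0,S_1$ of numbers in $[p,\lambda]$ with $|S_0|=D^2$, $n^c\le|S_1|-D^2\le3n^c$, and*

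$$\Bigl|\sum_{s\in S_0}s^k-\sum_{s\in S_1}s^k\Bigr|\le\delta_k:=n^{-\theta}\bigl(1+n2^{-k/2}\bigr)\quad\text{for all }k\ge1.\tag{2}$$

Append $D^2$ copies of $1-1/D$ to both lists. For each entry $s$ of the $i$-th list, $V_i$ contains two unit vectors at angle $\pi(1-s)$, and different entries use orthogonal planes. Fill $V_i$ up to $n$ vectors with unit vectors orthogonal to all others. Both collections are clean, and $J_0=2D^2$.

Let $m=2J_1$. In each collection, *mark* $m$ vectors, including all those in true pairs.

### 5.2 Analysis

We use the squared Hellinger distance $d^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Fix a key length $k$, and let $Z_i$ be the number of true pairs of $V_i$ that collide. The first lemma will show that $Z_0$ and $Z_1$ are close. See Appendix A.5 for a proof.

LEMMA 4. *Let $P,Q$ be the laws of two sums of at most $m$ independent Bernoulli variables, and let $0<\delta\le1/3$. Suppose that both variances are at least $120\ln(1/\delta)$. Suppose also that, for every integer $t\ge1$, the sums of the $t$-th powers of the success probabilities differ by at most $\delta$. Then $d^2(P,Q)=O(m^2\delta^2)$.*

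The second lemma shows that the unmarked vectors mask the remaining difference in the entire list of bucket counts. See Appendix A.6 for a proof.

LEMMA 5. *Suppose $4m^3\le n$. Let $Y_i$ be the multiset of bucket counts of $V_i$ in a table with key length $k$. Then, with an absolute constant in the exponent,*

$$d^2(Y_0,Y_1)\le m^{O(1)}\Bigl(\min\{1,2^k/n^2\}\,d^2(Z_0,Z_1)+n^{-2}\Bigr).$$

The factor $\min\{1,2^k/n^2\}$ cancels the growth of $\delta_k^2$ at short key lengths. Every table therefore contributes only about $n^{-2\theta}$ to the squared distance. Appendix A.7 completes the proof of Theorem 3.

## 6. NUMERICAL VALUES

Table 1 compares the optimal exponent for counts with the exponent of the baseline in Section 3.1. The entries are values of the formulas, not measurements.

| $\tau$ | 0.5 | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|---|
| Opening buckets, $2\rho$ | 1.17 | 0.84 | 0.66 | 0.45 | 0.31 | 0.13 |
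| Counts only, $2\Theta_\tau$ | 2 | 1.94 | 1.72 | 1.29 | 0.93 | 0.41 |

**Table 1: Exponent of $n$ in the number of tables, for clean collections**

At very high thresholds, counts need roughly the $\pi$-th power of the number of tables in the baseline. For $\tau\le0.605$ they need $n^{2-o(1)}$ tables.

Exact orthogonality matters little at high thresholds. If false pairs are only known to have nonpositive cosine, Theorems 2 and 3 place the optimal exponent at $\tau=0.99$ between 0.41 and 0.47.

## 7. CONCLUSION

We determined the exponent of the number of independent hyperplane tables needed to estimate a join size from bucket counts, for clean collections and every fixed threshold. For $\tau\le0.94$ this number is superlinear in $n$, even with a large uniform sample. In the worst case, then, the step from *LSH-S* to *LSH-SS* in [10] cannot be replaced by a better formula for the counts of a small index. The exact exponent under a general gap remains open.

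# APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 1

Let $R$ be the rectangle $0<\operatorname{Re}y<\beta$, $0<\operatorname{Im}y<\pi$. It is classical that $\wp$ maps $R$ conformally onto the lower half-plane. On the boundary, traversed counterclockwise from 0, it decreases from $+\infty$ to $-\infty$.

Hence $F(y)=\sqrt{\wp(\alpha)-\wp(y)}$ maps $R$ into the open first quadrant. It is purely imaginary on $(0,\alpha]$ and positive on the rest of the boundary. Near 0 we have $F(y)=i/y+O(|y|)$.

Put $U(y)=-\operatorname{Re}\int_\alpha^yF$. Its horizontal derivative is $-\operatorname{Re}F\le0$, and its vertical derivative is $\operatorname{Im}F\ge0$. So $U=0$ on $(0,\alpha]$, and $U$ decreases strictly to $-\Lambda$ along $[\alpha,\beta]$. It is constant on both vertical sides. Integrating $i/y$ over a small quarter circle shows that the value on the left side is $\pi/2$. By monotonicity, $-\Lambda\le U\le\pi/2$, and $U\ge0$ where $\operatorname{Re}y\le\alpha$.

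Define $\varphi(e^{-y})=U(y)/(\pi/2+\Lambda)$ and $\varphi(\bar z)=\varphi(z)$, and set $\varphi=\Theta-1$ on $|z|\le r$. Properties 1–3 follow.

The normal derivative of $U$ vanishes on $(\alpha,\beta)$ and on the top side, so $\varphi$ is harmonic across their images. At points of $(p,1)$ and of $|z|=r$, the function $\varphi$ has a local minimum and so satisfies the sub-mean inequality. The remaining point $p$ is removable because $\varphi$ is continuous there. Thus $\varphi$ is subharmonic.

For the last claim we use the expansion

$$\wp(y)=\text{const}+\Bigl(\frac{\pi}{2\beta}\Bigr)^2\sum_{j\in\mathbb Z}\csc^2\frac{\pi(y+2\pi ij)}{2\beta}.$$

Keeping only $j=0$ and writing $A=\pi\alpha/(2\beta)$ replaces $\Lambda$ by

$$\int_A^{\pi/2}\sqrt{\csc^2A-\csc^2x}\,dx=\frac\pi2\Bigl(\frac1{\sin A}-1\Bigr),$$

and so replaces $\Theta$ by $\sin A$. For $r=2^{-1/2}$ we have $A=\pi\rho$ and $\pi^2/\beta>28.4$.

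Since $|\sin(x+it)|\ge\sinh|t|$, the omitted terms total less than $5\cdot10^{-23}$ for real $y$. The integrand of $\Lambda$ therefore changes by less than $10^{-11}$. The claim follows from $\beta<1$ and $|d\Theta/d\Lambda|<1$. □

### A.2 Proof of Lemma 2

We use Hörmander's estimate [8, Theorem 4.4.2] in the following form. If $\psi$ is subharmonic on the unit disc and $\int|w|^2e^{-\psi}<\infty$, then $\bar\partial u=w$ has a solution with $\int|u|^2e^{-\psi}\le4\int|w|^2e^{-\psi}$.

We may assume $\Theta+\eta<1$. Choose $\lambda<1$ and $r<p'<\lambda p$ with $\Theta':=\Theta(p',r)\le\Theta+\eta/2$. Let $\varphi$ be the potential of Lemma 1 for $(p',r)$, and put

$$\epsilon=\eta/12,\qquad \gamma=\epsilon(\lambda p-p')/3,\qquad \psi(z)=\varphi(z)+\epsilon(p'-\operatorname{Re}z).$$

Then $\psi$ is subharmonic, $\psi\ge0$ on $|z|=p'$, and $\psi\le-3\gamma$ on $I=[\lambda p,\lambda]$.

By continuity there is $t>0$ such that $\psi\ge-\gamma$ on $p'\le|z|\le p'+t$, and $\psi\le-2\gamma$ within distance $t$ of $I$. We also require $p'+2t<\lambda p$ and $\lambda+t<1$. Fix a smooth function $\chi$ that equals 0 for $|z|\le p'$ and 1 for $|z|\ge p'+t$.

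Hörmander's estimate with weight $X^{-2\psi}$ gives a function $u$ with

$$\bar\partial u=\bar\partial\chi,\qquad \int|u|^2X^{-2\psi}=O(X^{2\gamma}).$$

So $g=\chi-u=\sum_{k\ge0}g_kz^k$ is holomorphic. Near $I$ we have $u=1-g$, and the mean value inequality gives $|1-g|=O(X^{-\gamma})$ on $I$.

The $L^2$ norm of $g$ is $O(X^{\Theta'+3\epsilon})$ on the unit disc and $O(X^{\Theta'-1+3\epsilon})$ on $|z|<r$. Monomials are orthogonal on both discs, so

$$|g_k|=O\bigl(\sqrt{k+1}\,X^{\Theta+3\eta/4}\bigr),\qquad |g_k|r^k=O\bigl(\sqrt{k+1}\,X^{\Theta-1+3\eta/4}\bigr).$$

Set $a_k=\lambda^k\operatorname{Re}g_k$. These coefficients satisfy the required bounds, and $\sum_{k\ge0}a_ks^k=1+O(X^{-\gamma})$ on $[p,1]$. The constant term is $X^{-\Omega(1)}$. So is the sum of the terms beyond a suitable $K=O(\log X)$. Dropping both gives $f$. □

### A.3 Proofs of Theorems 1 and 2

We first show that on a clean collection

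$$\sqrt{\operatorname{Var}N_k}\le3J+n2^{-k/2}.\tag{3}$$

The number of true collisions lies in $[0,J]$. For false pairs $e,e'$, the covariance of the two collision indicators is at most $2^{-k}$. It is zero if some vector of one pair is orthogonal to both vectors of the other, since that vector's key is then uniform and independent of the other keys involved.

Three kinds of ordered pairs $(e,e')$ remain:

- $e=e'$, in at most $n^2$ ways;
- $e$ and $e'$ share one vector and the other two form a true pair, in at most $2nJ$ ways;
- $e$ and $e'$ are disjoint and are joined by two disjoint true pairs, in at most $4J^2$ ways.

The number of false collisions thus has variance at most $2^{-k}(n+2J)^2$, and (3) follows.

PROOF OF THEOREM 1. By (1), the estimate before rounding has mean $\sum_{\text{true}}(f(s(u,v))-f(1/2))$.

Suppose $\rho<1/2$. Apply Lemma 2 with $r=2^{-1/2}$, $X=n$, and $\eta$ small enough that $\Theta_\tau+\eta<1$. Then $|f(1/2)|\le\sum_k|a_k|r^k=o(1)$, so the mean is $(1+o(1))J$. By (3), the variance is at most $9K(J+1)^2n^{2\Theta_\tau+2\eta}/L$. Take $L=\lceil n^{2\Theta_\tau+3\eta}\rceil$.

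If $\rho\ge1/2$, use $f(z)=1-(2-2z)^K$ with $K=\lceil\sqrt{\ln n}\rceil$. Its constant term cancels in $f(s)-f(1/2)$. We have $f(1/2)=0$, and $f\to1$ uniformly on $[p,1]$ because $p>1/2$. The coefficients are $n^{o(1)}$, so the same choice of $L$ works.

In both cases Chebyshev's inequality bounds the error by $o(J+1)$ with probability $1-o(1)$. Rounding then returns 0 if $J=0$, and at most doubles the error otherwise. The number of tables is $KL\le n^{2\Theta_\tau+4\eta}$, and we rename $\eta$. □

PROOF OF THEOREM 2. Apply Lemma 2 with $r=p_0$, a small $\eta'$, and $X$ defined by $X^{1-\Theta-\eta'}=n^{2+\eta'}$. Take $L=\lceil X^{2\Theta+3\eta'}\rceil$ and round $\sum_ka_k\bar N_k$.

The contribution of false pairs has expected absolute value at most $n^2\sum_k|a_k|p_0^k=o(1)$. The contribution of true pairs has mean $(1+o(1))J$ and variance at most $KJ^2X^{2\Theta+2\eta'}/L=o(J^2)$. The exponent of $KL$ tends to $4\Theta/(1-\Theta)$ as $\eta'\to0$. □

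### A.4 Proof of Lemma 3

We first find a signed measure with the right moments, and then replace it by points of unit weight.

**A signed measure.** Let $r=2^{-1/2}$. Choose $\max(p,r)<p_1<p_2<1$ with $\Theta_2:=\Theta(p_2,r)\ge\theta$, and let $\varphi$ be the potential for $(p_2,r)$. On real polynomials $f=\sum_{k=1}^Da_kz^k$, define the norm

$$\|f\|=\max_{[p_2,1]}|f|+\sum_k\delta_k|a_k|.$$

Suppose $\|f\|\le1$. Then $|f|\le1$ on $[p_2,1]$, $|f|\le n^{\Theta_2}$ on $|z|=1$, and $|f|\le n^{\Theta_2-1}$ on $|z|=r$.

The function $\ln|f|-\varphi\ln n$ is subharmonic and bounded above in the slit annulus. It is at most 0 at every boundary point other than 1. The maximum principle therefore gives $|f(p_1)|\le n^{\varphi(p_1)}$, and $\varphi(p_1)<0$.

Take $c<-\varphi(p_1)$ and $C=2n^c$. For large $n$, the functional $f\mapsto Cf(p_1)$ has norm at most 1. By the Hahn–Banach and Riesz theorems, there is a signed measure $w$ on $[p_2,1]$ of total variation at most 1 with

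$$\Bigl|Cp_1^k-\int s^k\,dw\Bigr|\le\delta_k\qquad(1\le k\le D).$$

Let $w_0$ be the total mass of $w$, and let $C'=\lfloor C-w_0\rfloor$. Subtract from $w$ an atom of mass $w_0$ at $p_1$, and multiply the result by $C'/(C-w_0)$. This gives a measure $\tilde w$ on $[p_1,1]$ with mass zero and total variation at most 2, such that

$$\Bigl|C'p_1^k-\int s^k\,d\tilde w\Bigr|\le\delta_k\qquad(1\le k\le D).\tag{4}$$

**Unit weights.** Let $N=D^2$. We claim that there are points $x_1,\dots,x_N,x'_1,\dots,x'_N$ in $[p_1,1]$ such that

$$\sum_ig(x_i)-\sum_ig(x'_i)=\int g\,d\tilde w\quad\text{for all polynomials }g\text{ of degree at most }D.\tag{5}$$

We use the classical Bernstein–Szegő construction [17]. Map the interval affinely onto $[-1,1]$. Let $c_t=\int T_t\,d\tilde w$, where $T_t$ is the Chebyshev polynomial, so that $|c_t|\le2$. Put $\psi(z)=-2\sum_{t=1}^Dc_tz^t/t$, and let $E$ be the Taylor polynomial of $e^\psi$ of order $N-1$.

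On $|z|\le1+1/D$ we have $|\psi|=O(\ln D)$. Cauchy's estimates give $|E-e^\psi|\le D^{O(1)}2^{-D}$ on the closed unit disc, where $|e^\psi|\ge D^{-O(1)}$. So for large $D$, the polynomial $E$ has no zero on that disc.

The function $z^{2N}E(1/z)/E(z)$ is analytic on the disc, has modulus 1 on the circle, and vanishes at 0. Hence $G(z)=E(z)+z^{2N}E(1/z)$ has no zero inside the circle. Since $G(z)=z^{2N}G(1/z)$, it has none outside either. Also $G$ is real, $G(0)=1$, and $G(\pm1)=2E(\pm1)\ne0$. Therefore

$$G(z)=\prod_{i=1}^N(1-2x_iz+z^2)\quad\text{with }x_i\in(-1,1).$$

Now $G\equiv e^\psi$ modulo $z^{D+1}$, and $\ln(1-2xz+z^2)=-2\sum_{t\ge1}T_t(x)z^t/t$. Thus $\sum_iT_t(x_i)=c_t$ for $1\le t\le D$. The same construction with $\psi=0$ gives points $x'_i$ for which these sums vanish. This proves (5) for $g=T_1,\dots,T_D$, and both sides of (5) are zero for $g=1$.

**The lists.** Put $\lambda=p/p_1$. Let $S_0$ consist of the numbers $\lambda x_i$. Let $S_1$ consist of the numbers $\lambda x'_i$ and $C'$ copies of $p$. For $k\le D$, inequality (2) follows from (4) and (5). For $k>D$, both power sums are at most $n\lambda^D\le n^{-2}$. □

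### A.5 Proof of Lemma 4

Let $G_P,G_Q$ be the probability generating functions, and let $W=120\ln(1/\delta)$. For $|x-1|\le1/2$, expanding each factor's logarithm $\ln(1+q(x-1))$ gives

$$|\ln(G_P(x)/G_Q(x))|\le\delta\sum_{t\ge1}2^{-t}/t=\delta\ln2.$$

Hence $|G_P(x)-G_Q(x)|\le\delta|G_Q(x)|$ for these $x$.

For $|\xi|\le\xi_0:=\ln(5/4)$, consider the tilted law $Q_\xi(z)=Q(z)e^{\xi z}/G_Q(e^\xi)$. It is again the law of a Bernoulli sum. Tilting multiplies the variance of each summand by at least $e^{-|\xi|}$, so the total variance is at least $4W/5$.

A Bernoulli variable of variance $v$ has characteristic function of modulus at most $e^{-v(1-\cos t)}$. Therefore $|G_Q(e^{\xi+it})|\le\delta^2G_Q(e^\xi)$ for $1/4\le|t|\le\pi$, and likewise for $P$. For $|t|\le1/4$ we have $|e^{\xi+it}-1|\le1/2$. Since $G_P(e^\xi)\le2G_Q(e^\xi)$ and $3\delta^2\le\delta$, the two ranges together give

$$|G_P(e^{\xi+it})-G_Q(e^{\xi+it})|\le\delta\,G_Q(e^\xi)\quad\text{for all }t.\tag{6}$$

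Let $\mu_\pm$ be the means of $Q_{\pm\xi_0}$. Each integer $z\in[\mu_-,\mu_+]$ is the mean of some $Q_\xi$. Darroch [5] proved that if the mean of a Bernoulli sum is an integer, then it is a most probable value. So $Q_\xi(z)\ge1/(m+1)$, and Cauchy's formula with (6) yields

$$|P(z)-Q(z)|\le\delta\,G_Q(e^\xi)e^{-\xi z}=\delta\,Q(z)/Q_\xi(z)\le(m+1)\delta\,Q(z).$$

These values of $z$ contribute at most $(m+1)^2\delta^2$ to $d^2(P,Q)$.

For the upper tail, the Chernoff bound gives

$$Q(z>\mu_+)\le G_Q(e^{\xi_0})e^{-\xi_0\mu_+}=\exp\Bigl(-\int_0^{\xi_0}\xi\operatorname{Var}(Q_\xi)\,d\xi\Bigr)\le e^{-2W\xi_0^2/5}\le\delta^2.$$

The corresponding bound for $P$ is at most twice as large, and the lower tail is handled in the same way. The tails contribute at most $6\delta^2$. □

### A.6 Proof of Lemma 5

Let $B=2^k$ and $\zeta=d^2(Z_0,Z_1)$. A *component* is a true pair or a marked vector in no true pair. Components are mutually orthogonal, so their keys are independent. Given the bitwise differences within the true pairs, each component's keys are translated by an independent uniform string.

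Call two components *linked* if they share a key. Given the differences, each link has probability at most $4/B$, and any two distinct links are independent.

The *pattern* $x$ is the multiset of bucket sizes formed by the marked vectors alone. Let $P,Q$ be its laws for $V_0,V_1$. When there is no link, the pattern is determined by $Z_i$. Hence

$$d^2(P,Q)=O(\zeta+m^2/B).\tag{7}$$

The unmarked keys are independent and uniform. So the law $K_x$ of all the bucket counts, given the pattern $x$, is the same for both collections. If $B>n^2/(8m^4)$, the lemma follows from (7) by data processing. From now on we assume $B\le n^2/(8m^4)$.

**Step 1: A contraction inequality.** This step is a pointwise form of the Hellinger-diameter bound in [12]. Write $\Delta(P,Q)=\sum(P-Q)^2/(P+Q)$. Term by term, $d^2\le\Delta\le2d^2$. Let $\bar K=\frac12\sum_x(P(x)+Q(x))K_x$. For each outcome $y$, Cauchy–Schwarz gives

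$$\Bigl(\sum_x(P-Q)(x)\,(K_x-\bar K)(y)\Bigr)^2\le4\bar K(y)\sum_x\frac{(P-Q)^2}{P+Q}(x)\,\frac{(K_x-\bar K)^2}{K_x+\bar K}(y).$$

The sum on the left is $\Pr[Y_0=y]-\Pr[Y_1=y]$. Dividing by $2\bar K(y)$ and summing over $y$, we obtain

$$d^2(Y_0,Y_1)\le8\sum_x\bigl(\sqrt{P(x)}-\sqrt{Q(x)}\bigr)^2d^2(K_x,\bar K).\tag{8}$$

**Step 2: Patterns that are masked.** Let $K_*$ be the law of the counts of $n$ independent uniform keys. Call a pattern *simple* if all its buckets have size at most 2. We claim that

$$d^2(K_x,K_*)=O(m^4B/n^2)\quad\text{if }B\le n/(2m^2)\text{ or }x\text{ is simple.}\tag{9}$$

Give the buckets of $x$ distinct random keys, and place the resulting $m$ keys at random positions in a sequence of length $n$. Fill the other positions with uniform keys. Let $\mathcal L$ be the density of this sequence relative to the uniform law. Then $d^2(K_x,K_*)\le E\mathcal L^2-1$.

Take two independent placements, and let $t$ be the number of positions they share. Then

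$$E\mathcal L^2=E\bigl[B^t\,\mathbf 1\{\text{the two placements agree on the shared positions}\}\bigr].$$

Exactly $t$ positions are shared with probability at most $(m^2/n)^t$. Given the positions, the expectation above is 1 for $t\le1$, and at most $B^{t-1}$ for $t\ge2$. Summing over $t\ge2$ proves (9) when $B\le n/(2m^2)$.

Otherwise $B\ge2m$. If $x$ is simple, then $t$ positions meet at least $t/2$ of its buckets. The placements then agree with probability at most $(2/B)^{t/2}$. So $E\mathcal L^2-1\le\sum_{t\ge2}(m^2\sqrt{2B}/n)^t$, which proves (9) in this case too.

If $B\le n/(2m^2)$, then (9), convexity and the triangle inequality give $d^2(K_x,\bar K)=O(m^4B/n^2)$ for all $x$. The lemma then follows from (7) and (8).

**Step 3: The remaining range.** Suppose $B>n/(2m^2)$, so that $1/B\le4m^4B/n^2$. A pattern that is not simple requires a link, so such patterns have total probability $O(m^2/B)$. For simple $x$, it follows from (9) that $d^2(K_x,\bar K)=O(m^6B/n^2)$. By (7), the simple patterns contribute to (8) no more than the bound in the lemma.

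It remains to treat the other patterns. Two or more links occur with probability $O(m^4/B^2)$. Given $Z_i=z$, a single link yields a pattern that is not simple in just two ways:

- A colliding true pair meets one of the $m-2z$ marked vectors outside the colliding true pairs. This gives one bucket of size 3 and $z-1$ of size 2, with probability $z(m-2z)/B$.
- Two colliding true pairs meet. This gives one bucket of size 4 and $z-2$ of size 2, with probability $\binom z2/B$.

These probabilities are accurate up to $O(m^4/B^2)$, and the formulas are the same for both collections. Each resulting pattern determines $z$. Consequently

$$\sum_{x\text{ not simple}}\bigl(\sqrt{P(x)}-\sqrt{Q(x)}\bigr)^2=O\Bigl(\frac{m^2\zeta}{B}+\frac{m^4}{B^2}\Bigr)=O\Bigl(\frac{m^6B\zeta+m^8}{n^2}\Bigr).$$

Since $d^2\le2$, this bounds the rest of (8). □

### A.7 Proof of Theorem 3

We may assume $\eta<\Theta_\tau$. Build $V_0,V_1$ as in Section 5.1 with $\theta=\Theta_\tau-\eta/4$ and a small $c<\min\{\eta,1/4\}$. We claim that $d^2(Z_0,Z_1)=O(m^2\delta_k^2)$ for every $k$. This is trivial if $\delta_k>1/3$, so assume otherwise.

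Suppose $k\le D$. The success probabilities in $Z_i$ are the $k$-th powers of the list entries. By (2), their $t$-th power sums differ by at most $\delta_{tk}\le\delta_k$. Each appended pair collides with probability in $[1/4,1-1/D]$, so both variances are at least $D/4\ge120\ln(1/\delta_k)$. Lemma 4 gives the claim.

Suppose $k>D$. Except with probability $m\lambda^D\le n^{-2}$, only appended pairs collide. These are the same in both collections, so the claim holds again.

Since $\min\{1,2^k/n^2\}\,\delta_k^2\le4n^{-2\theta}$, Lemma 5 gives, for every key length,

$$d^2(Y_0,Y_1)\le\epsilon:=m^{O(1)}n^{-2\theta}.$$

As $m=O(n^c)$, a small enough $c$ ensures $\epsilon\le n^{-2\Theta_\tau+3\eta/4}$.

Fix the estimator's random coins. Whichever key length it chooses next, the two laws of the answer have Hellinger affinity $\sum\sqrt{PQ}\ge1-\epsilon/2$. By induction, the two transcripts of $\ell$ tables have affinity at least $(1-\epsilon/2)^\ell$. For $\ell\le n^{2\Theta_\tau-\eta}$ this is $1-o(1)$, so their total variation distance is $o(1)$.

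Finally, $n^{2-\eta}$ uniformly random pairs include a true pair with probability $O(n^{c-\eta})=o(1)$. If they do not, every sampled similarity is zero in both collections. □

## B. ADDITIONAL DISCUSSION

### B.1 Large Joins

The collections in Theorem 3 have small joins. Suppose that repeated vectors are allowed and that pairs of identical vectors are not counted. Replacing each vector by $w$ copies multiplies $n$ and every bucket count by $w$, and both join sizes by $w^2$. Under this convention, $(n^2/J_0)^{\Theta_\tau-o(1)}$ tables are needed as $n^2/J_0\to\infty$, however large $J_0$ is.

### B.2 What the Lower Bound Does Not Cover

Definition 1 withholds the bucket keys, and this restriction is necessary. With keys of $O(\log n)$ bits, comparing all pairs of keys classifies every pair of a clean collection. Theorem 3 also does not apply to tables that share hyperplanes, or to estimators such as *LSH-SS* that sample inside buckets.
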